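# Beyond Mean Square Error: A Convolution Theorem for Coupled Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplex Random Features (SimRFs; Reid et al., 2023) minimise the mean square error (MSE) of positive random feature estimates of the Gaussian and softmax kernels within one family of couplings. We determine how much can be gained in high dimension by leaving that family and by measuring error in other ways. With $m\le d^{1+o(1)}$ features in dimension $d$, we prove that the error of *every* coupling is asymptotically a Gaussian, whose variance is the least achievable MSE, plus independent noise. For $m\le d+1$, SimRFs attain the Gaussian with no extra noise, so no coupling gives asymptotically shorter confidence intervals at any level. The theorem holds up to $\|\boldsymbol x+\boldsymbol y\|^2=(\frac12-\varepsilon)\log m$, and the constant $\frac12$ is sharp. For larger inputs the variance no longer describes the typical error. There we find the exact optimal error exponent over all couplings of polynomially many features: it is that of independent sampling.

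## 1 Introduction

Random features replace a kernel by an inner product of randomised embeddings (Rahimi & Recht, 2007). For the Gaussian and softmax kernels, linear-attention Transformers use *positive random features* (PRFs; Choromanski et al., 2021). Given frequencies $\boldsymbol w_1,\dots,\boldsymbol w_m\sim\mathcal N(0,\mathbf I_d)$, the PRF estimate of either kernel satisfies

$$
\frac{\widehat K(\boldsymbol x,\boldsymbol y)}{K(\boldsymbol x,\boldsymbol y)}=\frac1m\sum_{i=1}^m e^{\boldsymbol w_i\cdot\boldsymbol v-t/2},\qquad \boldsymbol v=\boldsymbol x+\boldsymbol y,\quad t=\|\boldsymbol v\|^2. \tag{1}
$$

This is unbiased however the frequencies depend on one another.

**Definition 1.1.** A *coupling* is any joint law of $\boldsymbol w_1,\dots,\boldsymbol w_m$ with $\mathcal N(0,\mathbf I_d)$ marginals. It is *weight-independent* if the norms are independent of each other and of the directions.

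Independent sampling (IIDRFs) and Orthogonal Random Features (ORFs; Yu et al., 2016) are weight-independent. So are SimRFs, whose directions form a randomly rotated regular simplex. Reid et al. (2023) prove that, for a block of $d$ frequencies, SimRFs have the least MSE in this class. We use the name for a simplex with any number $m\le d+1$ of vertices.

That result leaves room for improvement in two directions. General couplings may correlate norms and directions arbitrarily. Also, the summands in Eq. 1 are heavy-tailed, so their MSE can be dominated by draws that almost never occur. A coupling might accept a larger MSE in exchange for a much smaller error on 95% of draws, and no variance bound excludes this. We therefore ask: *can any coupling be more accurate than SimRFs on a typical draw?*

In high dimension, for a single block and inputs that are neither tiny nor large, the answer is no. For large inputs, no coupling improves even the error exponent of IIDRFs. Our contributions are as follows.

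1. In Sec. 3.1, we prove a **convolution theorem**: the error of every coupling contains an independent Gaussian component of a specified variance. We show that the bound is attained, by SimRFs when $m\le d+1$ and by another weight-independent coupling for larger $m$.
2. In Sec. 3.2, we find the **optimal exponent of the typical error** when $t$ is any multiple of $\log m$ and $m$ is polynomial in $d$. This shows that the range of the convolution theorem is sharp. Sec. 3.3 shows that optimality for every loss cannot hold exactly at finite size.
3. In Sec. 4, we give the underlying anti-concentration results for sums of lognormals with arbitrary correlations.

The longer proofs are in Appendix A.

## 2 Related Work

Work on couplings for random features has concentrated on the variance (Yu et al., 2016; Rowland et al., 2018; Reid et al., 2023). Reid et al. (2025) pose its minimisation as an optimal transport problem and solve it for $m=2$. They also observe that a lower variance need not help downstream. Other work changes the feature map (Likhosherstov et al., 2022). Lower bounds are known for function approximation with random features (Bach, 2017) and for estimators built from independent projections (Honorio & Li, 2017). We know of no earlier lower bound on the error *distribution* of arbitrary couplings.

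With independent frequencies, Eq. 1 is the normalised partition function of the random energy model (Derrida, 1981). Its fluctuations are classical, including the transitions at $t=\frac12\log m$ and $t=2\log m$ (Bovier et al., 2002; Ben Arous et al., 2005). What is new in Sec. 3.2 is the matching lower bound under arbitrary dependence. Mulgund (2026a,b) recently proved that the regular simplex stochastically maximises a Gaussian maximum. That is a one-sided comparison for a different statistic, whereas we bound the probability of every interval.

Our main statement is modelled on the convolution theorem of Hájek (1970), though its proof is unrelated. We use the strong anti-concentration lemma of Kane (2014) and the second-order Poincaré inequality of Chatterjee (2009). Separating a few large eigenvalues from a nearly Gaussian remainder is a standard device for Gaussian polynomials (Nourdin & Poly, 2012; De & Servedio, 2014). The derivative identity in Appendix A.3 is a relative of the I-MMSE formula (Guo et al., 2005).

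## 3 The Limits of Coupling

We fix $t$ and take the direction of $\boldsymbol v$ to be uniform and independent of the frequencies. For rotation-invariant couplings, including all those named above, this does not change the law of Eq. 1. For other couplings, our bounds on probabilities and risks hold on average over directions, and hence for the worst direction. The coupling may depend on $t$.

Throughout, $m\to\infty$, and $d$ and $t$ depend on $m$ so that

$$
d\ge m^{c}\ \text{ for a fixed } c>0,\qquad t\ge m^{-o(1)},\qquad t/\log m\to\tau\in[0,\infty).
$$

Any fixed $t>0$ is allowed, and has $\tau=0$. We call the budget *near-linear* if $d\ge m^{1-o(1)}$. This includes $m\le d$ and $m=d\log d$. We write

$$
\mathcal E=\sqrt m\,(\widehat K/K-1)
$$

for the scaled relative error, $Z$ for a standard normal variable, and $\mathrm{Kol}(X,Y)=\sup_x|\mathbb P(X\le x)-\mathbb P(Y\le x)|$.

### 3.1 The Convolution Theorem and SimRFs

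**Definition 3.1.** Let $\psi(s)=e^s-1-s$. The *energy* of $\boldsymbol u_1,\dots,\boldsymbol u_m\in\mathbb R^d$ is $\mathcal U(\boldsymbol u)=\frac1m\sum_{i,j}\psi(t\,\boldsymbol u_i\cdot\boldsymbol u_j)$. Let $U$ be its minimum over unit vectors. The *variance floor* is

$$
\sigma^2=U-\frac{mt^2}{2d}.
$$

**Lemma 3.2 (Size of the floor).** For large $m$, we have $\sigma^2\ge t^4/24$ and $|\sigma^2-\psi(t)|\le mt^2/(2d)$. If $m\le d+1$, then

$$
\sigma^2=e^t-1-t-\frac{mt^2}{2d}+O(t^2/m). \tag{2}
$$

**Theorem 3.3 (Convolution theorem).** Suppose the budget is near-linear and $\tau<\frac12$. For every sequence of couplings there are real random variables $W=W_m$, independent of $Z$, such that

$$
\mathrm{Kol}(\mathcal E,\ \sigma Z+W)\to0 .
$$

The choice of coupling therefore affects only $W$, and independent noise cannot make a Gaussian more concentrated.

**Corollary 3.4 (No coupling has shorter confidence intervals).** Under the same hypotheses, uniformly in $x\ge0$,

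$$
\sup_{b\in\mathbb R}\mathbb P(|\mathcal E-b|\le\sigma x)\le\mathbb P(|Z|\le x)+o(1).
$$

Moreover, $\liminf\mathbb E\,\ell(|\mathcal E|/\sigma)\ge\mathbb E\,\ell(|Z|)$ for every nondecreasing loss $\ell:[0,\infty)\to[0,\infty)$.

*Proof.* Condition on $W$. Among intervals of a given length, the centred one has the largest Gaussian mass. For the second claim, write $\mathbb E\ell=\int_0^\infty\mathbb P(\ell>y)\,dy$ and apply Fatou's lemma. ∎

The loss need not be convex, so failure probabilities and quantiles are covered. The supremum over $b$ shows that a bias correction does not help either.

**Theorem 3.5 (The floor is attained).** Suppose the budget is near-linear and $\tau<\frac12$.

(a) Some weight-independent coupling has $\mathbb E\mathcal E^2\le(1+o(1))\sigma^2$. If $m\le d+1$, SimRFs do.

(b) For any coupling with this property, $\mathcal E/\sigma\to Z$ in law, and $\mathbb E\,\ell(|\mathcal E|/\sigma)\to\mathbb E\,\ell(|Z|)$ for every nondecreasing loss with $\ell(x)=O(1+x^2)$.

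Thus the least relative MSE over all couplings is $(1+o(1))\sigma^2/m$, and **any coupling that achieves it is asymptotically optimal at every confidence level**.

### 3.2 Large Inputs

Define

$$
\gamma(\tau)=\begin{cases}(1-\tau)/2,&0\le\tau\le\frac12,\\[2pt] \big(1-\sqrt{\tau/2}\,\big)^2,&\frac12\le\tau\le2,\\[2pt] 0,&\tau\ge2.\end{cases}
$$

The next result does not need a near-linear budget. It allows $m$ to be any fixed power of $d$.

**Theorem 3.6 (Optimal error exponent).** Fix $\varepsilon>0$. For every sequence of couplings,

$$
\mathbb P\big(|\widehat K/K-1|\le m^{-\gamma(\tau)-\varepsilon}\big)\to0 .
$$

For IIDRFs, $\mathbb P\big(|\widehat K/K-1|\le m^{-\gamma(\tau)+\varepsilon}\big)\to1$.

**Corollary 3.7 (The threshold is sharp).** For a near-linear budget and any $\tau>\frac12$, the conclusion of Theorem 3.3 fails for IIDRFs.

*Proof.* Lemma 3.2 gives $\sigma=m^{\tau/2+o(1)}$. For $\frac12<\tau\le2$ we have $\gamma(\tau)-\frac{1-\tau}2=(\sqrt\tau-1/\sqrt2)^2>0$, and the difference is also positive for $\tau>2$. Hence $\mathcal E/\sigma\to0$ in probability. ∎

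### 3.3 Why the Result Must Be Asymptotic

The MSE optimality of SimRFs among weight-independent couplings is exact. It has no exact counterpart for general losses, even within that class.

**Proposition 3.8 (The simplex can be the worst balanced geometry).** Fix $4\le m\le d+1$ and $0<p<2$. Take any $m$ unit vectors that sum to zero and do not form a regular simplex, such as a planar regular polygon. Rotate them uniformly and give them independent $\chi_d$ norms. For all sufficiently small $t>0$, this coupling has strictly smaller $\mathbb E|\widehat K/K-1|^p$ than SimRFs.

## 4 From Variances to Distributions: the Theory

Write $M=\log m$, and abbreviate "with probability $1-o(1)$" to "w.h.p." Put $\boldsymbol a_i=\sqrt{t/d}\,\boldsymbol w_i$, and call the family *regular* if

$$
\big|\|\boldsymbol a_i\|^2/t-1\big|\le M/\sqrt d\quad\text{for all } i .
$$

By the chi-square tail bound, regularity fails with probability at most $2me^{-M^2/8}$ under any coupling. It is the only property of the frequencies that our lower bounds use. **We now fix a deterministic regular family for each $m$**, so that only the direction of $\boldsymbol v$ is random.

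Write that direction as $\boldsymbol g/\|\boldsymbol g\|$ with $\boldsymbol g\sim\mathcal N(0,\mathbf I_d)$, and let $X_i=\boldsymbol a_i\cdot\boldsymbol g$. Then $\widehat K/K$ equals

$$
f(\boldsymbol g)=\frac1m\sum_i\exp\Big(\frac{\sqrt d}{\|\boldsymbol g\|}X_i-\frac t2\Big).
$$

We compare it with a Gaussian version in which the input is rescaled by $z\ge0$:

$$
p_i(z)=\frac1m e^{zX_i-z^2t/2},\qquad L_z=\sum_ip_i(z),\qquad p_i=p_i(1).
$$

The event

$$
\mathcal G=\Big\{\max_i|X_i|\le M^2,\ \big|\|\boldsymbol g\|^2/d-1\big|\le M/\sqrt d\Big\}
$$

holds w.h.p. On $\mathcal G$, the $i$th summand of $f$ is $(1+O(M^3/\sqrt d))\,p_i$.

For a fixed even $k\ge2$, define

$$
Q_k=\|\nabla^kL_1\|_F=\Big(\sum_{i,j}p_ip_j(\boldsymbol a_i\cdot\boldsymbol a_j)^k\Big)^{1/2},
$$

and let $q_k$ be its median. This measures how strongly the features that carry the weight are aligned.

**Lemma 4.1 (Alignment concentrates).** For each $\varepsilon>0$ there is $c'>0$ such that $\mathbb P(|\log(Q_k/q_k)|>\varepsilon M)\le2m^{-c'}$.

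*Proof.* Every term of $Q_k^2$ is nonnegative, so $\log Q_k$ is Lipschitz in $\boldsymbol g$ with constant $\max_i\|\boldsymbol a_i\|=O(\sqrt M)$. Apply Gaussian concentration. ∎

**Lemma 4.2 (Alignment spreads the estimator).** Fix $\varepsilon>0$. If $q_k\ge m^{\varepsilon}d^{-k/4}$, then $\sup_b\mathbb P(|f-b|\le m^{-\varepsilon}q_k)\to0$.

The next lemma detects alignment by watching the estimator degenerate as the input grows. Put $\Lambda(z)=\mathbb E e^{-L_z}$.

**Lemma 4.3 (Degeneration forces alignment).**

(a) Let $0\le z_1<z_2=O(1)$. If $\Lambda(z_2)-\Lambda(z_1)$ is bounded below by a positive constant, then
$$q_k\ge m^{-o(1)}\min_{z\in[z_1,z_2]}e^{-(z-1)^2t/2}.$$

(b) If $q_k\le m^{-\tau/2-\varepsilon}$ for a fixed $\varepsilon>0$, then $L_z\to1$ in probability for any sequence $z=z_m\in[0,2]$.

(c) If $\tau>0$ and $z>\sqrt{2/\tau}$ is fixed, then $L_z\to0$ in probability.

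When the alignment is small, we extract a Gaussian by conditioning on a few directions. We write $\xi\lesssim a$, or $\xi=\tilde O(a)$, if $\|\xi\|_{L^p}\le m^{o(1)}a$ for every fixed $p$. Such bounds are preserved under products and under maxima of $m$ terms that satisfy them uniformly. They imply $|\xi|\le m^{o(1)}a$ w.h.p. A centred Gaussian $X$ of variance $o(M)$ satisfies $e^{|X|}\lesssim1$.

**Lemma 4.4 (Extracting a Gaussian).** Let the budget be near-linear and fix $0<\beta\le\frac1{12}$. Let $\boldsymbol e_1,\dots,\boldsymbol e_m\in\mathbb R^d$ be any vectors with $\max_i\|\boldsymbol e_i\|^2=o(M)$. Let $c_i>0$ and $\kappa\ge0$, and put

$$
\mathbf H=\sum_ic_i\boldsymbol e_i\boldsymbol e_i^\top,\qquad \Psi=\sum_ic_ie^{\boldsymbol e_i\cdot\boldsymbol g-\|\boldsymbol e_i\|^2/2}-\kappa\|\boldsymbol g\|^2 .
$$

Assume $\max_ic_i\lesssim m^{-6\beta}$, $\|\mathbf H\|_F\lesssim m^\beta$ and $\kappa\sqrt d\lesssim1$. Let $\Pi$ project onto the eigenspaces of $\mathbf H$ with eigenvalue above $m^{-\beta}$, and set

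$$
\boldsymbol b_i=\boldsymbol e_i-\Pi\boldsymbol e_i,\qquad \tilde c_i=c_ie^{\boldsymbol e_i\cdot\Pi\boldsymbol g-\|\Pi\boldsymbol e_i\|^2/2},\qquad B=\{i:\|\Pi\boldsymbol e_i\|>m^{-\beta}\}.
$$

(a) We have $\operatorname{rank}\Pi\lesssim m^{4\beta}$, $\ \sum_{i\in B}c_i^2\lesssim m^{-\beta}$, $\ \max_i\tilde c_i/c_i\lesssim1$ and $\max_{i\notin B}|\tilde c_i/c_i-1|\lesssim m^{-\beta}$.

(b) The variance of $\Psi$ given $\Pi\boldsymbol g$ is

$$
V=\Big\|\sum_i\tilde c_i\boldsymbol b_i\Big\|^2+\sum_{i,j}\tilde c_i\tilde c_j\psi(\boldsymbol b_i\cdot\boldsymbol b_j)-2\kappa\sum_i\tilde c_i\|\boldsymbol b_i\|^2+2\kappa^2(d-\operatorname{rank}\Pi). \tag{3}
$$

(c) W.h.p., the law of $\Psi$ given $\Pi\boldsymbol g$ is within $m^{-\beta+o(1)}(V^{-1/2}+V^{-1})$ in total variation of a normal law with variance $V$.

Theorem 3.3 follows from a dichotomy. If $q_2$ is large, the error is so spread out that adding $\sigma Z$ does not change its law. If $q_2$ is small, the error is conditionally Gaussian. The conditioning barely moves most frequencies, so the conditional variance cannot fall below the floor.

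## 5 Comparison of Confidence Intervals

Take $m=d\to\infty$ with $t$ fixed. By Eq. 2 and the results of Sec. 3.1, the shortest confidence interval available to any coupling, relative to that of IIDRFs, has limiting width

$$
\sqrt{\frac{e^t-1-t-t^2/2}{e^t-1}} .
$$

This ratio is the same at every confidence level, and SimRFs attain it. The table evaluates the formula; we report no experiments.

| $\Vert\boldsymbol x+\boldsymbol y\Vert$ | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|
| Best possible width relative to IIDRFs | 0.10 | 0.36 | 0.88 | 0.997 |

## 6 Conclusion

For a block of at most $d+1$ frequencies and $m^{-o(1)}\le t\le(\frac12-\varepsilon)\log m$, SimRFs are asymptotically optimal among all couplings and at all confidence levels. For any near-linear budget in that range, minimising the MSE optimises the whole error distribution. For larger inputs, no coupling of polynomially many features improves the error exponent of independent sampling.

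These results are asymptotic and concern one kernel entry at a time. We have not settled the convolution theorem at $\tau=\frac12$ or beyond near-linear budgets. For $m>d+1$, we characterise $\sigma^2$ by a minimisation rather than a closed form.

## A Proofs

The representation $\psi(s)=s^2\int_0^1(1-r)e^{rs}\,dr$ gives

$$
\psi(s)\ge\tfrac12s^2e^{-|s|},\qquad 0\le s\psi'(s)\le(2+|s|)\psi(s). \tag{4}
$$

In particular, for fixed $a>0$, multiplying an argument of size $O(t)$ by $1+\tilde O(m^{-a})$ multiplies $\psi$ by $1+\tilde O(m^{-a})$. Also, if $\boldsymbol\theta$ is uniform on the sphere and $\boldsymbol u$ is a unit vector, then for large $m$

$$
\mathbb E\,\psi(t\,\boldsymbol\theta\cdot\boldsymbol u)\le e^{t^2/(2d)}-1\le t^2/d. \tag{5}
$$

### A.1 Proof of Lemma 3.2 (Size of the Floor)

Write $\psi(s)=s^2/2+s^3/6+\psi_4(s)$, where $\psi_4\ge0$ by Taylor's theorem. The Gram matrix $\mathbf G$ of $m$ unit vectors in $\mathbb R^d$ has trace $m$ and rank at most $d$, so $\sum G_{ij}^2\ge m^2/d$. The Schur product theorem gives $\sum G_{ij}^3\ge0$. Keeping only the diagonal terms of $\psi_4$ yields $\sigma^2\ge\psi_4(t)\ge t^4/24$.

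Since $\psi\ge0$, we have $U\ge\psi(t)$. Independent uniform vectors and Eq. 5 give $U\le\psi(t)+mt^2/d$. For $m\le d+1$, the simplex has energy $\psi(t)+(m-1)\psi(-t/(m-1))=\psi(t)+O(t^2/m)$. ∎

### A.2 Proof of Lemma 4.2 (Alignment Spreads the Estimator)

**Step 1: the $k$th derivative of $f$ is large.** Fix $\boldsymbol g\in\mathcal G$. Let $\lambda=\sqrt d/\|\boldsymbol g\|$, let $\hat p_i=(1+o(1))p_i$ be the summands of $f(\boldsymbol g)$, and let $\boldsymbol b_i$ be the projection of $\boldsymbol a_i$ onto $\boldsymbol g^\perp$.

For $\boldsymbol\xi\perp\boldsymbol g$ we have $\|\boldsymbol g+\boldsymbol\xi\|^2=\|\boldsymbol g\|^2+\|\boldsymbol\xi\|^2$. So, modulo multiples of $\|\boldsymbol\xi\|^2$, the Taylor series of $f(\boldsymbol g+\boldsymbol\xi)$ is that of $\sum_i\hat p_ie^{\lambda\boldsymbol b_i\cdot\boldsymbol\xi}$. Hence the restriction of $\nabla^kf$ to $\boldsymbol g^\perp$ has the same traceless part as $\lambda^k\sum_i\hat p_i\boldsymbol b_i^{\otimes k}$.

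Taking the traceless part is an orthogonal projection. By the Gegenbauer formula in dimension $n=d-1$, the traceless parts of $\boldsymbol b^{\otimes k}$ and $\boldsymbol b'^{\otimes k}$ have inner product

$$
\sum_{l=0}^{k/2}\frac{(-1)^l\,k!\,(\|\boldsymbol b\|\|\boldsymbol b'\|)^{2l}\,(\boldsymbol b\cdot\boldsymbol b')^{k-2l}}{2^l\,l!\,(k-2l)!\,\prod_{j=1}^l(n+2k-2-2j)} .
$$

For vectors of squared norm at most $2t$, Young's inequality bounds this below by $\frac12(\boldsymbol b\cdot\boldsymbol b')^k-O((t^2/d)^{k/2})$. Moreover,

$$
\boldsymbol b_i\cdot\boldsymbol b_j=\boldsymbol a_i\cdot\boldsymbol a_j-X_iX_j/\|\boldsymbol g\|^2=\boldsymbol a_i\cdot\boldsymbol a_j+O(M^4/d).
$$

Therefore, on $\mathcal G$,

$$
\|\nabla^kf\|_F^2\ge 2^{-k-1}Q_k^2-M^{O(1)}d^{-k/2}L_1^2 .
$$

Markov's inequality gives $L_1\le M$ w.h.p. By Lemma 4.1 and the hypothesis on $q_k$, it follows that $\|\nabla^kf\|_F\ge m^{-\varepsilon/3}q_k$ w.h.p.

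**Step 2: polynomial approximation.** The function $e^{x/\sqrt y}$ is analytic and bounded by $e^{3M^2}$ on the complex polydisc $|x|\le2M^2$, $|y-1|\le\frac12$. By Cauchy's estimates, its Taylor polynomial of degree $\lceil M^3\rceil$ approximates it within $e^{-\Omega(M^3)}$ on the polydisc of half the radii, together with all derivatives of order at most $k$.

Substitute $x=X_i$ and $y=\|\boldsymbol g\|^2/d$, whose derivatives in $\boldsymbol g$ have Frobenius norm $O(M)$ on $\mathcal G$. This gives a polynomial $P(\boldsymbol g)$ of degree $D=O(M^3)$ with

$$
|f-P|+\|\nabla^kf-\nabla^kP\|_F\le e^{-\Omega(M^3)}\quad\text{on }\mathcal G .
$$

The error is negligible, since $Q_k\ge p_1\|\boldsymbol a_1\|^k$ implies $q_k\ge m^{-O(1)}$.

**Step 3: anti-concentration.** Kane (2014, Lemma 9) shows that, for a polynomial $R$ of degree at most $D$ and independent standard Gaussian vectors $\boldsymbol g,\boldsymbol g'$,

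$$
\mathbb P\big(|R(\boldsymbol g)|<\delta\,|\boldsymbol g'\cdot\nabla R(\boldsymbol g)|\big)=O(D^2\delta).
$$

Apply this to $P-b$ and then to its successive derivatives along independent Gaussian vectors $\boldsymbol g_1,\dots,\boldsymbol g_k$. Outside an event of probability $O(D^2\delta)$,

$$
|P(\boldsymbol g)-b|\ge\delta^k\,\big|\nabla^kP(\boldsymbol g)[\boldsymbol g_1,\dots,\boldsymbol g_k]\big| .
$$

Any matrix $\mathbf A$ with $\|\mathbf A\|_F=1$ satisfies

$$
\mathbb P(\|\mathbf A\boldsymbol g'\|<\delta)\le\sqrt e\;\mathbb Ee^{-\|\mathbf A\boldsymbol g'\|^2/(2\delta^2)}=\sqrt e\,\det(\mathbf I+\delta^{-2}\mathbf A^\top\mathbf A)^{-1/2}\le\sqrt e\,\delta .
$$

Applying this once for each $\boldsymbol g_j$ gives $|P(\boldsymbol g)-b|\ge\delta^{2k}\|\nabla^kP(\boldsymbol g)\|_F$ outside an event of probability $O(D^2\delta)$, uniformly in $b$. Take $\delta=M^{-7}$ and combine with Steps 1 and 2. ∎

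### A.3 Proof of Lemma 4.3 (Degeneration Forces Alignment)

All estimates below are uniform over bounded $z$. By regularity, $\mathbb Ep_i(z)=(1+o(1))/m$. Reweighting by $p_i(z)$ gives $X_i$ the law $\mathcal N(z\|\boldsymbol a_i\|^2,\|\boldsymbol a_i\|^2)$. So the random set $J=\{i:|X_i-zt|\le M^{3/4}\}$ satisfies

$$
\mathbb E\sum_{i\notin J}p_i(z)\le e^{-\Omega(\sqrt M)} . \tag{6}
$$

**(a)** We have $\partial_zL_z=\sum_ip_i(z)(X_i-zt)$. Gaussian integration by parts gives

$$
\Lambda'(z)=z\,\mathbb E\Big[e^{-L_z}\Big\|\sum_ip_i(z)\boldsymbol a_i\Big\|^2\Big]-z\,\mathbb E\Big[e^{-L_z}\sum_ip_i(z)(\|\boldsymbol a_i\|^2-t)\Big].
$$

The last term is $o(1)$. So for some $z\in[z_1,z_2]$ the first expectation is bounded below by a positive constant. Fix this $z$.

Since $e^{-L_z}\|\sum_{i\notin J}p_i(z)\boldsymbol a_i\|^2\le2t\sum_{i\notin J}p_i(z)$, Eq. 6 shows that

$$
I=e^{-L_z}\Big\|\sum_{i\in J}p_i(z)\boldsymbol a_i\Big\|^2
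$$

has $\mathbb EI\ge2c_0$ for a constant $c_0>0$. As $I\le2tL_z^2e^{-L_z}\le2t$, we get $\mathbb P(I\ge c_0)\ge c_0/(2t)\ge m^{-o(1)}$.

Hölder's inequality and the bound $L^{2-2/k}e^{-L}\le1$ give

$$
I^k\le\sum_{i,j\in J}p_i(z)p_j(z)(\boldsymbol a_i\cdot\boldsymbol a_j)^k .
$$

For $i\in J$,

$$
p_i/p_i(z)=e^{(1-z)(X_i-zt)}\,e^{-(z-1)^2t/2}\ge m^{-o(1)}e^{-(z-1)^2t/2}.
$$

Thus $Q_k\ge m^{-o(1)}e^{-(z-1)^2t/2}$ with probability at least $m^{-o(1)}$. Lemma 4.1 transfers this bound to the median.

**(b)** Apply (a) on $[0,z]$, where the minimum is $e^{-t/2}$. The hypothesis forces $\Lambda(z)\le\Lambda(0)+o(1)=e^{-1}+o(1)$. Also $\mathbb EL_z\to1$. Hence $e^{-L_z}-e^{-1}+e^{-1}(L_z-1)$ has mean $o(1)$. This convex function of $L_z$ is nonnegative and vanishes only at $1$, so $L_z\to1$ in probability.

**(c)** A union bound gives $\max_iX_i\le(\sqrt{2\tau}+o(1))M<zt-M^{3/4}$ w.h.p. Then $J$ is empty, and Eq. 6 applies. ∎

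### A.4 Proof of Lemma 4.4 (Extracting a Gaussian)

**(a)** We have $\operatorname{rank}\Pi\le m^{2\beta}\|\mathbf H\|_F^2$ and

$$
\sum_ic_i\|\Pi\boldsymbol e_i\|^2=\operatorname{tr}(\mathbf H\Pi)\le m^\beta\|\mathbf H\|_F^2\lesssim m^{3\beta}.
$$

Therefore $\sum_{i\in B}c_i^2\lesssim m^{-6\beta}m^{2\beta}m^{3\beta}=m^{-\beta}$. The bounds on $\tilde c_i/c_i$ hold because $\boldsymbol e_i\cdot\Pi\boldsymbol g$ is Gaussian with variance $o(M)$, and with variance at most $m^{-2\beta}$ when $i\notin B$.

**(b)** Put $\boldsymbol g'=\boldsymbol g-\Pi\boldsymbol g$. Given $\Pi\boldsymbol g$, we have $\Psi=F-\kappa\|\boldsymbol g'\|^2+\text{const}$, where

$$
F=\sum_i\tilde c_iY_i,\qquad Y_i=e^{\boldsymbol b_i\cdot\boldsymbol g'-\|\boldsymbol b_i\|^2/2}.
$$

Eq. 3 follows from $\operatorname{Cov}(Y_i,Y_j)=e^{\boldsymbol b_i\cdot\boldsymbol b_j}-1$ and $\operatorname{Cov}(Y_i,\|\boldsymbol g'\|^2)=\|\boldsymbol b_i\|^2$.

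**(c)** Fix $\Pi\boldsymbol g$ with $\max_i\tilde c_i/c_i\le m^{o(1)}$. All derivatives and moments now refer to $\boldsymbol g'$. Chatterjee (2009, Theorem 2.2) states that a $C^2$ function $\Psi$ of a standard Gaussian vector, with variance $V$ and finite fourth moment, is within

$$
\frac{2\sqrt5}{V}\,\big(\mathbb E\|\nabla\Psi\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2\Psi\|_{\mathrm{op}}^4\big)^{1/4}
$$

in total variation of the normal law with the same mean and variance.

The matrix $\sum_ic_i\boldsymbol b_i\boldsymbol b_i^\top=(\mathbf I-\Pi)\mathbf H(\mathbf I-\Pi)$ has norm at most $m^{-\beta}$. By positivity of the weights,

$$
\|\nabla^2\Psi\|_{\mathrm{op}}\le m^{-\beta}\max_i(\tilde c_iY_i/c_i)+2\kappa\lesssim m^{-\beta}.
$$

Write $s_{ij}=\boldsymbol b_i\cdot\boldsymbol b_j$. Eq. 4 and $\sum\tilde c_i\tilde c_js_{ij}\ge0$ give

$$
\mathbb E\|\nabla F\|^2=\sum_{i,j}\tilde c_i\tilde c_j\big(s_{ij}+s_{ij}\psi'(s_{ij})\big)\le\big(2+\max|s_{ij}|\big)\operatorname{Var}F .
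$$

Also $\sqrt{\operatorname{Var}F}\le\sqrt V+\kappa\sqrt{2d}$. Hence $(\mathbb E\|\nabla\Psi\|^2)^{1/2}\le m^{o(1)}(\sqrt V+1)$.

The gradient of $\|\nabla\Psi\|$ has norm at most $\|\nabla^2\Psi\|_{\mathrm{op}}$. So the Gaussian Poincaré inequality in $L^4$ gives the same bound for $(\mathbb E\|\nabla\Psi\|^4)^{1/4}$. Substituting into Chatterjee's bound proves (c). ∎

### A.5 Proof of Theorem 3.3 (Convolution Theorem)

**Reductions.** It suffices to prove $\inf_W\mathrm{Kol}(\mathcal E,\sigma Z+W)\to0$ for every sequence of deterministic regular families. The convergence is then uniform over regular families. For a coupling, we choose $W$ conditionally on the frequencies and average. The choice can be made measurably, since the infimum may be restricted to the countable set of finitely supported laws with rational atoms and masses.

We use the following observation twice. Suppose that, given some auxiliary variables, $Y$ is w.h.p. within $o(1)$ in total variation of $\mathcal N(\mu,V)$, where $V\ge1-\eta$ and $\eta\le\frac12$. Let $W$ be conditionally $\mathcal N(\mu,(V-1)_+)$. Then

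$$
\mathrm{Kol}(Y,Z+W)\le O(\eta)+o(1). \tag{7}
$$

Since $Z+W$ has density at most $1$, Eq. 7 remains true if we add to $Y$ a term that tends to zero in probability.

Put

$$
\Delta=e^{t/2}/\sqrt m,\qquad\beta=\tfrac16\big(1/\sqrt2-\sqrt\tau\big)^2 .
$$

Then $0<\beta\le\frac1{12}$ and $\beta<\frac12-\tau$. By Lemma 3.2, $\sigma=m^{o(1)}\sqrt m\,\Delta$. Passing to subsequences, we may assume that one of three cases holds for all $m$.

**Case 1: $q_2\ge m^\beta\Delta$.** The budget is near-linear, so $\Delta\ge m^{-o(1)}d^{-1/2}$. Lemma 4.2 with $k=2$ and $\varepsilon=\beta/2$ gives $\sup_b\mathbb P(|\mathcal E-b|\le m^{\beta/3}\sigma)\to0$. Take $W=\mathcal E$, with $Z$ independent. Then

$$
\mathrm{Kol}(\mathcal E,\sigma Z+W)\le\mathbb P(|Z|>m^{\beta/3})+\sup_b\mathbb P(|\mathcal E-b|\le m^{\beta/3}\sigma)\to0 .
$$

**Case 2: $q_2<m^\beta\Delta$ and $\tau=0$.** Here $\beta=\frac1{12}$, and $e^t$, $1/t$, $U$ and $1/\sigma$ are all at most $m^{o(1)}$. Let $\mathbf C$ be the Gram matrix of the $\boldsymbol a_i$. We have $Q_2\ge\|\mathbf C\|_F\min_ip_i$, and $\min_ip_i\ge m^{-1-o(1)}$ w.h.p. Therefore $\|\mathbf C\|_F\lesssim m^{1/2+\beta}$. So Lemma 4.4 applies with

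$$
\boldsymbol e_i=\boldsymbol a_i,\qquad c_i=m^{-1/2}e^{(\|\boldsymbol a_i\|^2-t)/2},\qquad\kappa=\frac{t\sqrt m}{2d},
$$

for which $\Psi=\sqrt mL_1-\kappa\|\boldsymbol g\|^2$.

*Comparing $\mathcal E$ with $\Psi$.* Put $\omega=\sqrt d/\|\boldsymbol g\|-1$ and $N=\sqrt m\sum_iX_ip_i$. On $\mathcal G$, Taylor expansion gives

$$
\sqrt mf=\sqrt mL_1+\omega N+O(\sqrt m\,M^6L_1/d),\qquad\omega=-\frac{\|\boldsymbol g\|^2-d}{2d}+O(M^2/d).
$$

By regularity,

$$
\mathbb EN=m^{-1/2}\sum_i\|\boldsymbol a_i\|^2e^{(\|\boldsymbol a_i\|^2-t)/2}=t\sqrt m+\tilde O(1).
$$

By the Poincaré inequality,

$$
\operatorname{Var}N\le m\|\mathbf C\|_{\mathrm{op}}\sum_i\mathbb E\big[(1+X_i)^2p_i^2\big]\lesssim m^{1/2+\beta}.
$$

So w.h.p. $\omega N$ differs from $-\kappa(\|\boldsymbol g\|^2-d)$ by at most $m^{-1/4+\beta/2+o(1)}$. Hence $(\mathcal E-\Psi-\text{const})/\sigma\to0$ in probability.

*Bounding the conditional variance.* By Lemma 4.4(a), $|B|\lesssim m^{1-\beta}$ and $\max_i\tilde c_i\lesssim m^{-1/2}$. For $i\notin B$,

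$$
\tilde c_i=m^{-1/2}\big(1+\tilde O(m^{-\beta})\big),\qquad\|\boldsymbol b_i\|^2=t\big(1+\tilde O(m^{-\beta})\big).
$$

Thus the last two terms of Eq. 3 sum to

$$
-\frac{mt^2}{d}+\frac{mt^2}{2d}+\tilde O(m^{-\beta}).
$$

Put $\boldsymbol u_i=\boldsymbol b_i/\|\boldsymbol b_i\|$ for $i\notin B$, and take independent uniform unit vectors for $i\in B$. The expected energy of this family is at least $U$, so Eq. 5 gives

$$
\frac1m\sum_{i,j\notin B}\psi(t\,\boldsymbol u_i\cdot\boldsymbol u_j)\ge U-\frac{|B|}m\Big(\psi(t)+\frac{2mt^2}d\Big)=U-\tilde O(m^{-\beta}).
$$

Since $\psi\ge0$, we may discard from the second term of Eq. 3 all pairs that meet $B$. By Eq. 4, what remains is at least $U-m^{-\beta+o(1)}$ w.h.p. The first term of Eq. 3 is nonnegative. Therefore $V\ge(1-o(1))\sigma^2$ w.h.p. Lemma 4.4(c) and Eq. 7 finish this case.

**Case 3: $q_2<m^\beta\Delta$ and $\tau>0$.** Now $\sigma=(1+o(1))\sqrt m\,\Delta$ by Lemma 3.2. On $\mathcal G$ we have $|f-L_1|=O(M^3L_1/\sqrt d)$, so $(f-L_1)/\Delta\to0$ in probability. It therefore suffices to treat $L_1/\Delta$.

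We reveal all but a bounded amount of the variance of each $X_i$. Fix a large constant $T$ and put $h=T/t$. Write $\boldsymbol g=\sqrt{1-h}\,\boldsymbol g_1+\sqrt h\,\boldsymbol g_2$ with independent standard Gaussian vectors $\boldsymbol g_1,\boldsymbol g_2$. Then

$$
\frac{L_1}\Delta=\sum_ic_ie^{\boldsymbol e_i\cdot\boldsymbol g_2-\|\boldsymbol e_i\|^2/2},\qquad\boldsymbol e_i=\sqrt h\,\boldsymbol a_i,\qquad c_i=\frac{e^{\sqrt{1-h}\,\boldsymbol a_i\cdot\boldsymbol g_1-t/2+\|\boldsymbol e_i\|^2/2}}{m\Delta},
$$

and $\|\boldsymbol e_i\|^2=T+o(1)$. Three facts hold w.h.p. over $\boldsymbol g_1$.

1. A union bound gives $\max_ic_i\le m^{\sqrt{2\tau}-\tau-1/2+o(1)}=m^{-6\beta+o(1)}$.
2. W.h.p. $c_i\le m^{o(1)}p_i/\Delta$ for all $i$. By Lemma 4.1, $\|\sum_ic_i\boldsymbol e_i\boldsymbol e_i^\top\|_F\le m^{o(1)}Q_2/\Delta\le m^{\beta+o(1)}$ w.h.p. The left side depends only on $\boldsymbol g_1$.
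3. With $z=2\sqrt{1-h}$, substitution gives $\sum_ic_i^2=(1+o(1))e^{-T}L_z(\boldsymbol g_1)$. Since $\beta<\frac12-\tau$, Lemma 4.3(b) applies, and so $\sum_ic_i^2=e^{-T}+o(1)$.

Fix such a $\boldsymbol g_1$ and apply Lemma 4.4 to $\boldsymbol g_2$ with $\kappa=0$. Keeping only diagonal terms in Eq. 3 gives, w.h.p.,

$$
V\ge\sum_{i\notin B}\tilde c_i^2\,\psi(\|\boldsymbol b_i\|^2)\ge e^{-T}\psi(T)-o(1)=1-(1+T)e^{-T}-o(1).
$$

By Lemma 4.4(c) and Eq. 7,

$$
\limsup_m\,\inf_W\mathrm{Kol}(\mathcal E,\sigma Z+W)=O\big((1+T)e^{-T}\big).
$$

Let $T\to\infty$. ∎

### A.6 Proof of Theorem 3.5 (The Floor Is Attained)

**(a)** Take unit vectors $\boldsymbol u_i$ with Gram matrix $\mathbf G$. Set $\boldsymbol w_i=r_i\mathbf R\boldsymbol u_i$, with $\mathbf R$ Haar orthogonal and $r_i\sim\chi_d$, all independent. Then

$$
\mathbb E\mathcal E^2=e^t-1+\frac1m\sum_{i\ne j}\big(e^{-t}\rho(G_{ij})-1\big),\qquad\rho(G_{ij})=\mathbb Ee^{(\boldsymbol w_i+\boldsymbol w_j)\cdot\boldsymbol v}.
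$$

Here $\rho$ is the RF-conformity at a fixed angle, computed by Reid et al. (2023, Sec. 4). We use it in the form

$$
\rho(s)=\sum_{k\ge0}\frac{t^k}{k!}\,\pi_k\,\mathbb E(1+s\zeta)^k,\qquad\pi_k=\prod_{l=0}^{k-1}\frac{d+l}{d+2l},\qquad\zeta=\frac{2r_1r_2}{r_1^2+r_2^2}\in[0,1].
$$

To verify this, note that $\|\boldsymbol w_1+\boldsymbol w_2\|^2=(r_1^2+r_2^2)(1+s\zeta)$, where $r_1^2+r_2^2\sim\chi^2_{2d}$ is independent of $\zeta$. Then use $\mathbb Ee^{x\theta_1}=\sum_kx^{2k}/(4^kk!\,(d/2)_k)$ for a uniform unit vector $\boldsymbol\theta$, with $(d/2)_k$ the rising factorial. The same independence gives $\mathbb E(1-\zeta)=\operatorname{Var}(r_1)/d\le1/d$.

*Suppose $\tau>0$.* IIDRFs have $\mathbb E\mathcal E^2=e^t-1=(1+o(1))\sigma^2$. SimRFs do at least as well, because $\rho(s)\le e^t$ for $s\le0$.

*Suppose $\tau=0$.* Uniformly in $k$, we have $\pi_k=1-k(k-1)/(2d)+O(k^4/d^2)$. Summing the series gives

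$$
e^{-t}\rho(s)=\mathbb E\Big[e^{ts\zeta}\Big(1-\frac{t^2(1+s\zeta)^2}{2d}\Big)\Big]+\tilde O(d^{-2})=e^{ts}-\frac{t^2}{2d}+\tilde O\Big(\frac{|s|}d+\frac1{d^2}\Big).
$$

If $\mathcal U(\boldsymbol u)\lesssim1$, then Eq. 4 gives $\frac1m\sum|G_{ij}|\le\|\mathbf G\|_F\lesssim\sqrt m$. Hence

$$
\mathbb E\mathcal E^2=\mathcal U(\boldsymbol u)-\frac{mt^2}{2d}+\frac tm\Big\|\sum_i\boldsymbol u_i\Big\|^2+\tilde O(m^{-1/2}). \tag{8}
$$

The simplex has zero sum and energy $U+O(t^2/m)$, which proves the claim for SimRFs. For general $m$, we start from a minimiser $\boldsymbol u$ of the energy and make its sum small in three steps.

*Project.* Replacing one $\boldsymbol u_i$ by a uniform vector cannot lower the energy, so $\sum_{j\ne i}\psi(tG_{ij})\le mt^2/d$ by Eq. 5. With $\mathbf S=\sum_j\boldsymbol u_j\boldsymbol u_j^\top$, Eq. 4 then gives $\boldsymbol u_i^\top\mathbf S\boldsymbol u_i\lesssim1$. Let $\boldsymbol u_i'$ be the projection of $\boldsymbol u_i$ onto the eigenspaces of $\mathbf S$ with eigenvalue at most $m^{1/4}$. Then $\|\boldsymbol u_i-\boldsymbol u_i'\|^2\lesssim m^{-1/4}$.

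The new Gram matrix $\mathbf G'$ has norm at most $m^{1/4}$, and $\mathbf G-\mathbf G'\succeq0$. By convexity,

$$
\psi(tG_{ij})\ge\psi(tG'_{ij})+t\,(e^{tG'_{ij}}-1)(G_{ij}-G'_{ij}).
$$

The last terms have nonnegative sum by the Schur product theorem. So $\mathcal U(\boldsymbol u')\le U$.

*Centre.* Subtract the mean of the $\boldsymbol u_i'$, whose squared norm is at most $m^{-3/4}$, to obtain $\boldsymbol u_i''$. This increases neither the operator norm nor the Frobenius norm of the Gram matrix. It changes that matrix by one of rank at most $2$ and norm at most $m^{1/4}$. Since $|\psi'(s)|\le|s|e^{|s|}$, Cauchy–Schwarz bounds the change of energy by $\tilde O(m^{-1}m^{1/2}m^{1/4})=\tilde O(m^{-1/4})$.

*Normalise.* We have $\|\boldsymbol u_i''\|=1+\tilde O(m^{-1/4})$, so normalising changes the energy by $\tilde O(m^{-1/4})$. As $\sum_i\boldsymbol u_i''=0$,

$$
\Big\|\sum_i\frac{\boldsymbol u_i''}{\|\boldsymbol u_i''\|}\Big\|^2=\Big\|\sum_i\Big(\frac1{\|\boldsymbol u_i''\|}-1\Big)\boldsymbol u_i''\Big\|^2\lesssim m^{1/4}\cdot m\cdot m^{-1/2}=m^{3/4}.
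$$

For the normalised vectors, Eq. 8 gives $\mathbb E\mathcal E^2\le\sigma^2+\tilde O(m^{-1/4})=(1+o(1))\sigma^2$.

**(b)** The variables $\mathcal E/\sigma$ are tight, hence so are the variables $W/\sigma$ of Theorem 3.3. Every subsequential limit of $\mathcal E/\sigma$ therefore has the form $Z+W_\infty$ with independent summands. Fatou's lemma gives $1+\mathbb EW_\infty^2\le1$, so $W_\infty=0$.

The second moments now converge as well, so $\mathcal E^2/\sigma^2$ is uniformly integrable. A monotone loss has at most countably many discontinuities, and the convergence of the risks follows. ∎

### A.7 Proof of Theorem 3.6 (Optimal Error Exponent)

**Lower bound.** As before, it suffices to consider deterministic regular families. Assume $\varepsilon\le\frac12$, write $\gamma=\gamma(\tau)\le\frac12$, and fix an even $k$ with $d^{-k/4}\le1/m$.

Suppose that $\mathbb P(|f-1|\le m^{-\gamma-\varepsilon})\ge c_0>0$ along a subsequence. Lemma 4.2, applied with $\varepsilon/2$, shows that eventually

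$$
q_k<m^{-\gamma-\varepsilon/2}. \tag{9}
$$

If $\tau<\frac12$, then $\gamma>\tau/2$, and Lemma 4.3(b) gives $L_2\to1$ in probability. But

$$
Q_k^2\ge\sum_ip_i^2\|\boldsymbol a_i\|^{2k}\ge(t/2)^k\,\frac{e^t}m\,L_2 .
$$

So $q_k\ge m^{-\gamma-o(1)}$, contradicting Eq. 9.

Now let $\tau\ge\frac12$. Since $f=(1+o(1))L_1$ on $\mathcal G$, we have $\mathbb P(L_1\ge\frac12)\ge c_0/2$ for large $m$. If $\tau>2$, this contradicts Lemma 4.3(c).

If $\tau\le2$, it shows that $\Lambda(1)$ stays bounded away from $1$. By Lemma 4.3(c), $\Lambda(z)\to1$ for every fixed $z>\sqrt{2/\tau}\ge1$. Lemma 4.3(a) on $[1,z]$ gives

$$
q_k\ge m^{-(z-1)^2\tau/2-o(1)}.
$$

As $z\downarrow\sqrt{2/\tau}$, we have $(z-1)^2\tau/2\to\gamma$. This again contradicts Eq. 9.

**Upper bound.** For independent centred variables and $1\le p\le2$, von Bahr & Esseen (1965) give $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$. Hence IIDRFs satisfy

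$$
\|\widehat K/K-1\|_{L^p}\le4\,m^{1/p-1}e^{(p-1)t/2}.
$$

Take $p=2$, $p=\sqrt{2/\tau}$ and $p=1$ in the three ranges of $\tau$. In each case the right side is $m^{-\gamma+o(1)}$, and Markov's inequality concludes. ∎

### A.8 Proof of Proposition 3.8 (The Simplex Can Be the Worst Balanced Geometry)

Let $\mathbf G$ be the Gram matrix of the directions and $\boldsymbol r$ the vector of norms. Expanding Eq. 1 to first order, dominated convergence gives

$$
\lim_{t\to0}t^{-p/2}\,\mathbb E|\widehat K/K-1|^p=m^{-p}\,\mathbb E|\theta_1|^p\;\mathbb E(\boldsymbol r^\top\mathbf G\boldsymbol r)^{p/2}.
$$

The last expectation is unchanged by relabelling the directions, because the norms are exchangeable. Since the directions sum to zero, the average of $\mathbf G$ over all relabellings is the Gram matrix $\mathbf G_\triangle$ of the regular simplex. Concavity of $x^{p/2}$ therefore gives

$$
\mathbb E(\boldsymbol r^\top\mathbf G\boldsymbol r)^{p/2}\le\mathbb E(\boldsymbol r^\top\mathbf G_\triangle\boldsymbol r)^{p/2}.
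$$

By strict concavity, equality requires all the relabelled quadratic forms to agree almost surely. As $\boldsymbol r$ has a density, this forces $\mathbf G=\mathbf G_\triangle$. ∎
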